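# A Short Proof of the Pointwise Minimax Rate for Anisotropic Regression with Unknown Design Density

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guillou and Klutchnikoff (2011) identified the minimax rate for estimating an anisotropic Hölder regression function at a point where the unknown design density may degenerate. We give a short proof of their upper and lower bounds under weaker assumptions. Their selected window is determined by at most $d$ design points and contains many others, so Hoeffding's inequality and a union bound control its Gram matrix. The lower bound holds for every density and every sample size. The printed upper bound needs three corrections, and an example shows that none can be avoided. The minimax conclusion is recovered on the original class without change.

**Keywords:** local polynomials, degenerate design, anisotropy, minimax rate, sample compression.

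**Mathematics Subject Classification:** 62G05, 62G08.

## 1. INTRODUCTION

We observe $n$ independent pairs $(X^{(k)},Y_k)$ satisfying
$$Y_k=f(X^{(k)})+\sigma\xi_k .$$
The design points have an unknown density $g$ on $(0,1)^d$ and generate a σ-algebra $\mathcal X_n$. The $\xi_k$ are standard Gaussian and independent of $\mathcal X_n$, and $\sigma>0$ is known. The problem is to estimate $f(t)$ at a fixed $t\in(0,1)^d$, by a procedure that does not use $g$, at the best rate that $g$ allows.

When $g$ vanishes or explodes at $t$, this rate is not the usual one. In dimension one it was studied by Hall *et al.* (1997) and Gaïffas (2005), the latter with a design-dependent bandwidth of the kind used by Guerre (2000). Guillou and Klutchnikoff (2011), cited below as GK, treated the anisotropic multivariate problem. Their Theorems 1 and 2 are the subject of this paper.

We know of no other proof of these theorems. Chichignoud and Lederer (2014) recover the univariate rates by empirical process methods, with a bandwidth that depends on the design exponent. Bettinger *et al.* (2026) treat local averages of Lipschitz functions on data-dependent cells by Vapnik–Chervonenkis theory, up to a logarithmic factor. Bertin and Klutchnikoff (2026) obtain related rates for density estimation on a known domain, where the Gram matrix is not random.

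The main difficulty is that the bandwidth and the Gram matrix are computed from the same design points. The earlier proofs first locate the random bandwidth. Gaïffas (2005) shows that it concentrates around a deterministic one, and GK bound each of its coordinates from both sides, in an argument spread over five lemmas. We need neither a lower bound on the coordinates nor the probability mass of the selected window. As a result, no doubling condition, regular variation or limiting Gram matrix enters our proofs of Theorems 1 and 2.

The tools are known ones.

- The union bound over the few sample points that determine a box is the sample compression argument of Littlestone and Warmuth; see Floyd and Warmuth (1995).
- Conditioning on the boundary points of a window is standard for nearest neighbors (Biau and Devroye, 2015).
- Lemma 2 is the classical bias–variance bound; compare Spokoiny (1998), Gaïffas (2005), and the Christoffel function version in Bertin and Klutchnikoff (2026).
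- The lower bound is Le Cam's two-point method (Tsybakov, 2009), applied to the tent function familiar from sharp sup-norm estimation (Bertin, 2004).

### 1.1. The Class of Regression Functions

Fix $s\in(0,\infty)^d$ and $L,Q>0$. Inequalities and quotients of vectors are taken coordinatewise. For $h\in(0,\infty)^d$ put
$$I(t,h)=\{x\in(0,1)^d:\ |x_i-t_i|\le h_i\text{ for all }i\}.$$
Let $\mathcal P(s)$ be the span of the monomials $z^\alpha$ with $\alpha_i<s_i$ for all $i$, and let $\nu$ be its dimension.

**Definition 1.** The class $\mathcal F_\delta=\mathcal F^Q_{t,\delta}(s,L)$ consists of the measurable $f:(0,1)^d\to\mathbb R$ for which there is $P\in\mathcal P(s)$ with
$$|f(x)|\le Q\quad\text{and}\quad |f(x)-P(x-t)|\le L\sum_{i=1}^d|x_i-t_i|^{s_i}\qquad\text{for all }x\in I(t,\delta).$$

In particular $P(0)=f(t)$. Nothing is required outside $I(t,\delta)$.

### 1.2. Risks and Rate of Convergence

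Fix $q>0$ and write $\widetilde{\mathbb E}$ for integration over the noise with the design held fixed. The risk and the conditional risk of an estimator $\tilde f$ are
$$R_n(\tilde f,f)=\big(\mathbb E|\tilde f(t)-f(t)|^q\big)^{1/q},\qquad \widetilde R_n(\tilde f,f)=\big(\widetilde{\mathbb E}|\tilde f(t)-f(t)|^q\big)^{1/q}.$$
With the convention $1/0=\infty$, set
$$b(h)=L\sum_{i=1}^dh_i^{s_i},\qquad G(h)=\int_{I(t,h)}g,\qquad \varphi(h)=b(h)+\frac{\sigma}{\sqrt{nG(h)}}.$$
The rate of GK is $\varphi_n=\inf_h\varphi(h)$. It satisfies $\sigma/\sqrt n\le\varphi_n\le\varphi_1<\infty$. Once $\varphi_n$ is small, restricting the infimum to boxes that stay away from the boundary of the cube does not change it.

A statement holds *with overwhelming probability* (w.o.p.) if it holds on events $\Omega_n\in\mathcal X_n$ with $\mathbb P(\Omega_n^c)=O(n^{-j})$ for every $j$. By the Borel–Cantelli lemma, it then holds almost surely for all large $n$. Constants never depend on $n$ or $f$.

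## 2. ESTIMATION PROCEDURE

### 2.1. Local Polynomials on Boxes

Let $U(z)\in\mathbb R^\nu$ list the functions $z^\alpha/\alpha!$ of $\mathcal P(s)$, with the constant first. Its entries are at most 1 in absolute value on $[-1,1]^d$. Let $N_h$ be the number of design points in $I(t,h)$, and put
$$V_h(x)=2^{-d}\,U\Big(\frac{x-t}h\Big)U\Big(\frac{x-t}h\Big)',\qquad M_h=\frac1{N_h}\sum_{k:\,X^{(k)}\in I(t,h)}V_h(X^{(k)}),$$
with $M_h=0$ if $N_h=0$. When $M_h$ is invertible, a unique $\widehat P\in\mathcal P(s)$ minimizes the sum of $(Y_k-P(X^{(k)}-t))^2$ over the design points in $I(t,h)$. We set $\widehat f_h(t)=\widehat P(0)$.

### 2.2. Selection of the Bandwidth

The bandwidth $\widehat h_n$ of GK minimizes
$$BV(h)=b(h)+\frac{\sigma}{\sqrt{N_h}}$$
over $(0,\infty)^d$, with ties broken by any $\mathcal X_n$-measurable rule. Their estimator is
$$f_n^*(t)=\begin{cases}\widehat f_{\widehat h_n}(t)&\text{if }\lambda_{\min}(M_{\widehat h_n})>n^{-1/2},\\ 0&\text{otherwise.}\end{cases}$$
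We write $\bar f_n(t)$ for $f_n^*(t)$ clipped to $[-n,n]$. Neither estimator uses $g$ or $Q$.

**Definition 2.** A bandwidth is *tight* if it equals
$$h^S=\Big(\max_{k\in S}|X^{(k)}_i-t_i|\Big)_{i=1,\dots,d}$$
for some $S\subset\{1,\dots,n\}$ with $1\le|S|\le d$.

There are at most $n^d$ such sets $S$. We discard the null event on which some $X_i^{(k)}$ equals $t_i$.

Suppose $N_h\ge1$. For each $i$, choose a design point of $I(t,h)$ that is farthest from $t$ in direction $i$, and let $S$ collect the chosen indices. Then $h^S\le h$ and $N_{h^S}=N_h$, so $BV(h^S)<BV(h)$ unless $h=h^S$. Hence the minimum of $BV$ is attained, and **$\widehat h_n$ is tight**.

### 2.3. Idea of the Proof

Comparison with one deterministic bandwidth gives $BV(\widehat h_n)=O(\varphi_n)$. The two terms of $BV$ then say that the selected box is small and holds at least a multiple of $\varphi_n^{-2}$ points. With overwhelming probability, *every* tight box with these two properties has a well-conditioned Gram matrix. The union bound behind this statement involves the design and not the noise, so it adds no logarithm to the risk.

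## 3. ASSUMPTIONS ON THE DESIGN DENSITY

### 3.1. General Conditions

**Assumption A.** *There are $\lambda,\eta>0$ such that, for every deterministic $h\in(0,\eta]^d$ with $G(h)>0$, the matrix*
$$\Gamma_h=\mathbb E\big[V_h(X^{(1)})\,\big|\,X^{(1)}\in I(t,h)\big]$$
*satisfies $\lambda_{\min}(\Gamma_h)\ge\lambda$.*

**Assumption B.** *$\varphi_n^2\log n\to0$.*

For comparison, the class $\mathcal G$ of GK is defined by three conditions.

- **(GK1)** For some $\beta,c_1,c_2>0$ and all small $\mathcal X_n$-measurable $h$, the event $\lambda_{\min}(M_h)\le\beta$ has probability at most $c_1e^{-c_2nG(h)}$.
- **(GK2)** There are bandwidths $h_n$ with $h_{n,i}^{s_i}\asymp\sigma/\sqrt{nG(\gamma h_n)}$ for every $i$ and every $\gamma>0$.
- **(GK3)** $\varphi(h_n)$ has the order of a regularly varying function of $\sigma/\sqrt n$ with positive index.

GK state the first condition conditionally on $\mathcal X_n$. Read literally it cannot hold, since the conditional probability is an indicator and a small box may be empty. We use only its weakest reading, the unconditional bound for deterministic $h$.

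*Every $g\in\mathcal G$ satisfies Assumptions A and B.* Fix a small $h$ with $G(h)>0$ and let $n\to\infty$. The law of large numbers gives $M_h\to\Gamma_h$ almost surely, while (GK1) gives $\mathbb P(\lambda_{\min}(M_h)\le\beta)\to0$. Thus $\lambda_{\min}(\Gamma_h)\ge\beta$. Moreover, (GK3) gives $\varphi_n\le\varphi(h_n)=O(n^{-a})$ for some $a>0$.

Condition (GK2) was not used. If all $s_i\le1$, then $\Gamma_h=2^{-d}$ and Assumption A holds for every density.

### 3.2. Two Families of Examples

Let $r\in(-1,\infty)^d$. The examples of GK are the densities that have, near $t$, one of the forms
$$g(x)=\prod_{i=1}^d|x_i-t_i|^{r_i}\ell_i(|x_i-t_i|),\tag{1}$$
$$g(x)=c\sum_{i=1}^d|x_i-t_i|^{r_i},\tag{2}$$
where the $\ell_i$ are slowly varying at 0 and $c>0$.

## 4. MAIN RESULTS

**Theorem 1.** *Let Assumptions A and B hold. Let $\delta_n$ be deterministic and satisfy, for some $\varrho>1$ and all large $n$,*
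$$L\delta_{n,i}^{s_i}\ge\varrho\,\varphi_n,\qquad i=1,\dots,d.\tag{3}$$
*Fix $p\ge0$. There is a constant $\bar c$ such that:*

*(i) with overwhelming probability, and so almost surely for all large $n$,*
$$\sup_{f\in\mathcal F_{\delta_n}}\widetilde R_n(f_n^*,f)\le\bar c\,\varphi_n;$$

*(ii) $R_n(f_n^*,f)\le\bar c\,\varphi_n$ for all $n$ and all $f\in\mathcal F_{\delta_n}$ with $\sup|f|\le Qn^p$;*

*(iii) $R_n(\bar f_n,f)\le\bar c\,\varphi_n$ for all $n$ and all $f\in\mathcal F_{\delta_n}$.*

**Theorem 2.** *For every density $g$, every $n\ge1$ and every $\delta$,*
$$\inf_{\tilde f}\ \sup_{f\in\mathcal F_\delta,\ \sup|f|\le Q}R_n(\tilde f,f)>7^{-1/q}\min\Big(Q,\frac{\varphi_n}{d+1}\Big),$$
*where $\tilde f$ ranges over all estimators. Since $\varphi_n\le\varphi_1$, the right side is at least $\underline c\,\varphi_n$ for a constant $\underline c>0$.*

The rate can be computed from a scalar equation, the anisotropic form of the balance equation of Gaïffas (2005). For $u>0$ put $H(u)=((u/L)^{1/s_i})_{i=1,\dots,d}$.

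**Proposition 1.** *For every density, the equation $nu^2G(H(u))=\sigma^2$ has a unique solution $u_n>0$, and $u_n\le\varphi_n\le(d+1)u_n$.*

GK use the particular neighborhood
$$\delta_{n,i}=\varphi(h_n)^{1/s_i}.\tag{4}$$
If $L>1$, it satisfies (3) with $\varrho=L$. The next statement covers the other values of $L$, and is the only one that needs (GK2).

**Proposition 2.** *Assume A, B and (GK2), and define $\delta_n$ by (4).*

*(a) If $L\ge1$, conclusions (i)–(iii) hold.*

*(b) For every $L>0$, they hold when $\widehat h_n$ is replaced by a minimizer of $BV$ over $\{h\le\widehat\delta\}$, where $\widehat\delta_i=(BV(\widehat h_n)/2)^{1/s_i}$. The estimate is set to 0 if $N_{\widehat\delta}=0$.*

Thus, for every $L$, one estimator that does not depend on $g$ attains the minimax rate $\varphi_n$ on exactly the class of GK, for all $g\in\mathcal G$. These are their assertions (U.B.) and (L.B.).

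**Corollary 1.** *A density of the form (1) satisfies A, B and (GK2). For some $\ell$ slowly varying at 0,*
$$\varphi_n\asymp(\sigma/\sqrt n)^{2/(2+\kappa)}\,\ell(\sigma/\sqrt n),\qquad \kappa=\sum_i\frac{1+r_i}{s_i}.$$

**Corollary 2.** *A density of the form (2) satisfies A, B and (GK2), and*
$$\varphi_n\asymp(\sigma/\sqrt n)^{2/(2+\kappa)},\qquad\kappa=\sum_i\frac1{s_i}+\min_i\frac{r_i}{s_i}.$$

Our upper bound differs from the printed Theorem 1 of GK in three ways. Section 7.4 shows that the printed version fails on each point.

- The conditional bound holds almost surely for large $n$, rather than with probability one at each fixed $n$.
- The unconditional bound needs either clipping or some bound on $f$ outside $I(t,\delta_n)$.
- For $L<1$, the neighborhood (4) can be too small for $\widehat h_n$. One can enlarge it by a constant factor, as in (3), or keep it and use Proposition 2(b).

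A global bound on $f$ and a factor $\varrho>1$ already appear in the univariate result of Gaïffas (2005, Proposition 5).

## 5. PROOFS OF THE RESULTS

We use three lemmas, stated in Section 6 and proved in the Appendix.

### 5.1. Proof of Theorem 1

*Step 1: the value of the criterion.* Choose a deterministic $h$, depending on $n$, with $\varphi(h)\le\sqrt\varrho\,\varphi_n$. By Lemma 1, $N_h\ge nG(h)/\varrho$ w.o.p. Therefore
$$BV(\widehat h_n)\le BV(h)\le\sqrt\varrho\,\varphi(h)\le\varrho\,\varphi_n\qquad\text{w.o.p.}\tag{5}$$
This holds for every $\varrho>1$ under Assumption B alone. Since $L\widehat h_{n,i}^{s_i}\le BV(\widehat h_n)$, condition (3) gives
$$\widehat h_n\le\delta_n\quad\text{and}\quad BV(\widehat h_n)\le\varrho\,\varphi_n\qquad\text{w.o.p.}\tag{6}$$
From here on we use only that $\widehat h_n$ is tight, is $\mathcal X_n$-measurable, and satisfies (6) for some constant $\varrho$.

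*Step 2: the conditional risk.* For large $n$, the second inequality in (6) implies
$$\widehat h_n\in(0,\eta]^d\qquad\text{and}\qquad N_{\widehat h_n}\ge m_n:=\frac{\sigma^2}{\varrho^2\varphi_n^2}.$$
By Assumption B, $m_n/\log n\to\infty$. Lemma 3 with $m=m_n$ then shows that $\lambda_{\min}(M_{\widehat h_n})\ge\lambda/4>n^{-1/2}$ w.o.p.

Let $\Omega_n$ be the event on which this and (6) hold. For $f\in\mathcal F_{\delta_n}$, apply Lemma 2 with the polynomial of Definition 1 and $\tau=b(\widehat h_n)$. On $\Omega_n$ we obtain
$$\widetilde R_n(f_n^*,f)\le\frac{2c_q}{\sqrt\lambda}\,BV(\widehat h_n)\le\frac{2c_q\varrho}{\sqrt\lambda}\,\varphi_n.$$
This proves (i). The same bound holds for $\bar f_n$ when $n\ge Q$, because clipping then cannot increase the error.

*Step 3: the exceptional event.* The error of $\bar f_n$ never exceeds $n+Q$. If $\sup|f|\le Qn^p$, then either $f_n^*(t)=0$ by definition, or Lemma 2 with $P=0$ gives
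$$\big(\widetilde{\mathbb E}|f_n^*(t)|^q\big)^{1/q}\le c_qn^{1/4}(Qn^p+\sigma).$$
In both (ii) and (iii) the conditional risk is therefore at most $Cn^{p+1}$ for every design. This settles any finite set of values of $n$. For large $n$,
$$R_n^q\le(C\varphi_n)^q+(Cn^{p+1})^q\,\mathbb P(\Omega_n^c)=O(\varphi_n^q),$$
since $\varphi_n\ge\sigma/\sqrt n$. □

### 5.2. Proof of Theorem 2

Take $u_n$ from Proposition 1, and put
$$a=\min(Q,u_n),\qquad f(x)=\Big(a-L\sum_i|x_i-t_i|^{s_i}\Big)_+ .$$
The functions $\pm f$ are bounded by $Q$ and belong to $\mathcal F_\delta$, with the constant polynomials $\pm a$. They vanish outside $I(t,H(u_n))$. Hence $\Delta=\sigma^{-1}\big(\sum_kf(X^{(k)})^2\big)^{1/2}$ satisfies
$$(\mathbb E\Delta)^2\le\mathbb E\Delta^2\le\sigma^{-2}na^2G(H(u_n))\le1.$$

Given the design, the response vectors under $f$ and $-f$ are Gaussian, with covariance $\sigma^2\mathrm{Id}$ and means at distance $2\sigma\Delta$. By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-\Delta)$, where $\Phi$ is the standard normal distribution function. The map $x\mapsto\Phi(-x)$ is convex and decreasing on $[0,\infty)$. So, for any estimator,
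$$\mathbb P_f\big(\tilde f(t)\le0\big)+\mathbb P_{-f}\big(\tilde f(t)>0\big)\ge2\,\mathbb E\Phi(-\Delta)\ge2\Phi(-1).$$
On each of these events the error is at least $a$. One of the two risks is thus at least $\Phi(-1)^{1/q}a$. Finally, $\Phi(-1)>1/7$ and $u_n\ge\varphi_n/(d+1)$. □

### 5.3. Proof of Proposition 1

The function $u\mapsto u^2G(H(u))$ is continuous and nondecreasing, has limits 0 and $\infty$, and is strictly increasing where it is positive. So $u_n$ exists and is unique, and $\varphi(H(u_n))=(d+1)u_n$. If $h\le H(u_n)$, the second term of $\varphi(h)$ is at least $u_n$. For any other $h$, the first term exceeds $u_n$. □

### 5.4. Proof of Proposition 2

Let $w_n$ be the smallest of the numbers $\sigma/\sqrt{nG(h_n)}$ and $Lh_{n,i}^{s_i}$, $i\le d$. Then $H(w_n)\le h_n$, so $nw_n^2G(H(w_n))\le\sigma^2$. Consequently
$$w_n\le u_n\le\varphi_n\le\varphi(h_n)=O(w_n),$$
the last step by (GK2). Using (GK2) again, we get for every $\gamma>0$
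$$h_{n,i}^{s_i}\asymp\varphi_n,\qquad nG(\gamma h_n)\asymp\varphi_n^{-2}.\tag{7}$$
In particular Lemma 1 applies to $\gamma h_n$. In each part it suffices to establish (6).

(a) By (5) and (7), $\widehat h_n\le\gamma h_n$ w.o.p. for a large constant $\gamma$. Lemma 1 and (7) then give $\sigma/\sqrt{N_{\widehat h_n}}\ge c\varphi_n$ w.o.p., for some $c>0$. Subtracting this from (5) with $\varrho=1+c$ leaves $b(\widehat h_n)\le\varphi_n\le\varphi(h_n)$. As $L\ge1$, this implies $\widehat h_n\le\delta_n$.

(b) If $BV(\widehat h_n)\le u_n/2$, then $\widehat h_n\le H(u_n)$ and
$$N_{H(u_n)}\ge N_{\widehat h_n}\ge4\sigma^2/u_n^2=4nG(H(u_n)).$$
Lemma 1 excludes this w.o.p. Together with (5) for $\varrho=2$, we get $u_n/4\le\widehat\delta_i^{\,s_i}\le\varphi_n$ w.o.p. By (7), there is therefore a small constant $\gamma$ with $\gamma h_n\le\widehat\delta\le\delta_n$ w.o.p.

The constrained minimizer is then at most $\delta_n$. Its criterion is at most $BV(\gamma h_n)$, which is $O(\varphi_n)$ w.o.p. by Lemma 1. It is tight by the argument of Section 2.2, since shrinking a bandwidth preserves the constraint. □

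### 5.5. Proofs of Corollaries 1 and 2

Let $g_h$ be the density of $(X^{(1)}-t)/h$ given $X^{(1)}\in I(t,h)$. Assumption A holds if $g_h\ge c_0>0$ on $[1/2,1]^d$ for all small $h$. Indeed, we then have
$$\Gamma_h\succeq2^{-d}c_0\int_{[1/2,1]^d}U(z)U(z)'\,dz,$$
and this fixed matrix is positive definite because a nonzero polynomial cannot vanish on a cube.

*Form (1).* We use three facts on regular variation at 0 (Bingham *et al.*, 1987, Sections 1.2 and 1.5). If $\ell$ is slowly varying and $y\to0$, then $\ell(yz)/\ell(y)\to1$ uniformly in $z\in[1/2,1]$, and $\int_0^yx^r\ell(x)\,dx\sim y^{1+r}\ell(y)/(1+r)$ for $r>-1$. Also, the inverse of a continuous increasing function that varies regularly with index $a>0$ varies regularly with index $1/a$.

By the first two facts, as $h\to0$,
$$G(h)\sim\prod_i\frac{2h_i^{1+r_i}\ell_i(h_i)}{1+r_i},\qquad g_h(z)\to\prod_i\frac{1+r_i}2z_i^{r_i}\quad\text{uniformly on }[1/2,1]^d.$$
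This gives Assumption A. The function $F(u)=u\sqrt{G(H(u))}$ varies regularly with index $1+\kappa/2$, and $u_n=F^{-1}(\sigma/\sqrt n)$. The third fact and Proposition 1 give the rate.

*Form (2).* For small $h$, $g_h$ is a mixture of the densities $2^{-d}(1+r_i)|z_i|^{r_i}$ on $[-1,1]^d$. Each is bounded away from zero on $[1/2,1]^d$, so Assumption A holds. Moreover
$$G(h)=c\,2^d\Big(\prod_jh_j\Big)\sum_i\frac{h_i^{r_i}}{1+r_i},$$
so $G(H(u))\asymp u^\kappa$, and Proposition 1 gives the rate.

In both cases the rate implies Assumption B. The expressions for $G$ give $G(\gamma h)\asymp G(h)$ as $h\to0$, so (GK2) holds with $h_n=H(u_n)$. □

## 6. TECHNICAL LEMMAS

**Lemma 1.** *Let Assumption B hold, and let $h$ be a deterministic bandwidth, depending on $n$, with $\varphi(h)=O(\varphi_n)$. For every $\varrho>1$, w.o.p.,*
$$nG(h)/\varrho\le N_h\le\varrho\, nG(h).$$

**Lemma 2.** *Fix the design and a bandwidth $h$ with $M_h$ invertible. If $P\in\mathcal P(s)$ and $|f(x)-P(x-t)|\le\tau$ on $I(t,h)$, then*
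$$\big(\widetilde{\mathbb E}|\widehat f_h(t)-P(0)|^q\big)^{1/q}\le\frac{c_q}{\sqrt{\lambda_{\min}(M_h)}}\Big(\tau+\frac\sigma{\sqrt{N_h}}\Big),\qquad c_q=\big(\mathbb E(1+|\xi_1|)^q\big)^{1/q}.$$

**Lemma 3.** *Let Assumption A hold and let $m\ge2d$. With probability at least*
$$1-2\nu^2n^d\exp\Big(-\frac{\lambda^2m}{4\nu^2}\Big),$$
*every tight $h\in(0,\eta]^d$ with $N_h\ge m$ satisfies $\lambda_{\min}(M_h)\ge\lambda/4$.*

## 7. APPENDIX

### 7.1. Proof of Lemma 1

The count $N_h$ is binomial with mean $\mu=nG(h)\ge\sigma^2/\varphi(h)^2$, so $\mu/\log n\to\infty$. Chernoff's bound states that $\mathbb P(|N_h-\mu|\ge\varepsilon\mu)\le2e^{-\varepsilon^2\mu/3}$ for $0<\varepsilon<1$ (Mitzenmacher and Upfal, 2005, Chapter 4). Take $\varepsilon=1-1/\varrho$. □

### 7.2. Proof of Lemma 2

Keep only the observations in $I(t,h)$. Let $D$ be the matrix with rows $U((X^{(k)}-t)/h)'$, so that $D'D=2^dN_hM_h$. With $e_1=(1,0,\dots,0)'$, we have $\widehat f_h(t)=w'Y$, where
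$$w=D(D'D)^{-1}e_1,\qquad\|w\|^2=e_1'(D'D)^{-1}e_1\le\frac1{N_h\lambda_{\min}(M_h)}.$$
The values $P(X^{(k)}-t)$ form a vector $D\theta$ with $\theta_1=P(0)$. Thus $Y=D\theta+v+\sigma\xi$ with $\|v\|\le\tau\sqrt{N_h}$, and $w'D\theta=P(0)$. By the Cauchy–Schwarz inequality,
$$|\widehat f_h(t)-P(0)|\le\|w\|\big(\tau\sqrt{N_h}+\sigma|\zeta|\big),$$
where $\zeta=w'\xi/\|w\|$ is standard Gaussian. Taking $q$th moments gives the result. □

### 7.3. Proof of Lemma 3

Hoeffding's (1963) inequality states that an average of $j$ independent variables with values in $[-1/2,1/2]$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2j\varepsilon^2}$.

Fix a set $S$ as in Definition 2. Condition first on the points $X^{(k)}$, $k\in S$. This fixes $h=h^S$ and leaves the other points i.i.d. with density $g$. Condition next on
$$J=\{k\notin S:\ X^{(k)}\in I(t,h)\}.$$
This fixes $N_h=|S|+|J|$. We need only consider the case $h\in(0,\eta]^d$ and $N_h\ge m$. Then $|J|\ge N_h/2\ge m/2$, and almost surely $G(h)>0$.

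Under this conditioning, the points indexed by $J$ are i.i.d. with density $g\mathbf 1_{I(t,h)}/G(h)$. So
$$W=\frac1{|J|}\sum_{k\in J}V_h(X^{(k)})$$
is an average of independent matrices with mean $\Gamma_h$ and entries in $[-1/2,1/2]$. By Hoeffding's inequality, outside an event of conditional probability at most $2\nu^2e^{-\lambda^2m/(4\nu^2)}$, every entry of $W-\Gamma_h$ has absolute value at most $\lambda/(2\nu)$.

In that case $W-\Gamma_h$ has operator norm at most $\lambda/2$, so $\lambda_{\min}(W)\ge\lambda/2$. The terms of $M_h$ indexed by $S$ are positive semidefinite, whence
$$M_h\succeq\frac{|J|}{N_h}W\succeq\frac\lambda4\,\mathrm{Id}.$$
Integrate out the conditioning and sum over the at most $n^d$ sets $S$. □

### 7.4. Necessity of the Three Corrections

This example is not used in the proofs above. Take $d=s=1$, $t=1/2$ and $g(x)=\kappa|2x-1|^{\kappa-1}$ with $\kappa\ge1$. This density has both forms (1) and (2), and $G(h)=(2h)^\kappa$ for $h\le1/2$.

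Here $M_h=1/2$ unless the box is empty, which has probability at most $e^{-nG(h)}$. So (GK1) holds in the reading of Section 3.1, and for $n\ge5$ the estimator $f_n^*(t)$ is the average of the responses in $I(t,\widehat h_n)$.

Let $n$ be large and let $h_n$ minimize $\varphi$. Differentiation shows that the neighborhood (4) is given by
$$\delta_n=\varphi_n=\Big(1+\frac2\kappa\Big)Lh_n=\Big(1+\frac\kappa2\Big)\frac{\sigma}{\sqrt{nG(h_n)}},\tag{8}$$
and (GK2) and (GK3) follow. For $T>0$, let $f_T$ equal 0 on $I(t,\delta_n)$ and $T$ elsewhere. Then $f_T\in\mathcal F_{\delta_n}$.

*The first two corrections.* The event $N_{\delta_n}=0$ has positive probability. On it, $f_n^*(t)-f_T(t)$ is conditionally Gaussian with mean $T$, so $\widetilde R_n(f_n^*,f_T)\ge2^{-1/q}T$. Taking $T=Q$ shows that the conditional bound does not have probability one at a fixed large $n$. Letting $T\to\infty$ shows that $\sup_{f\in\mathcal F_{\delta_n}}R_n(f_n^*,f)=\infty$.

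*The third correction.* Let $L<1$. By (8),
$$nG(\delta_n)\le e^2L^\kappa\Big(1+\frac\kappa2\Big)^2\frac{\sigma^2}{\varphi_n^2}\le\frac{\sigma^2}{16\varphi_n^2}$$
if $\kappa$ is large enough. Lemma 1 and (5), both with $\varrho=2$, give
$$N_{\delta_n}\le\frac{\sigma^2}{8\varphi_n^2}\le\frac12N_{\widehat h_n}\qquad\text{w.o.p.}$$
At least half of the averaged points then lie outside $I(t,\delta_n)$. Under $f_Q$ the conditional bias is at least $Q/2$, so the error is at least $Q/2$ with conditional probability at least $1/2$. The maximal risks of $f_n^*$ and $\bar f_n$ therefore do not tend to zero, even over functions bounded by $Q$.
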